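# The Label Cost of Vanishing Features in Memory-Bounded Online Active Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many labels an online active learner with $S$ bits of memory needs when its feature space changes. Instances are i.i.d., the mean label is a fixed linear form restricted to the features present, and changes are separated by polynomially many unlabeled instances. The goal is excess squared hinge loss $\varepsilon$ in every stage. Let there be $d$ features, let $S$ range from nearly linear to quadratic in $d$, and let $\varepsilon\le\min\{S/d^2,\,c/\log^2 d\}$. Up to logarithmic factors, the optimal number of labels is $d/\varepsilon$ on trapezoidal (growing) streams, $d^2/(\sqrt S\,\varepsilon)$ when half of the features vanish one at a time, and $d^3/(S\varepsilon)$ on the worst shrinking streams. One algorithm attains all three rates without knowing the schedule. The lower bounds hold for every query strategy, even when the learner is told the schedule and the distribution of the features present. The upper bound and the lower bound for shrinking streams extend to multiclass prediction.**

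***Index Terms*—Label complexity, memory lower bounds, online active learning, trapezoidal data streams, vanishing features.**

## I. Introduction

An online active learner predicts on every instance of a stream but pays for only a few labels. Liu, Fan, Li, and Gao [1] extended passive-aggressive active learning to trapezoidal streams, whose feature space grows. Their algorithm $\mathrm{PAA_{TS}}$ stores one weight vector, so it can run with millions of features. They bound its mistakes but not its queries. They close by asking about feature spaces that shrink or change irregularly, and about second-order methods for such streams.

Second-order methods need about $d/\varepsilon$ labels to reach squared error $\varepsilon$ with $d$ features, however those features come and go [5], [6]. They store a $d\times d$ matrix, which is impossible at the scale of [1]. A learner with little memory can start afresh after every change, but this may cost $d^2/\varepsilon$ labels. We ask how much of the matrix is needed.

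The answer depends on the direction and the abruptness of the change. Table I gives it for i.i.d. instances, linear label noise, and polynomially long stages.

**TABLE I.** Optimal number of labels, up to logarithmic factors, under the conditions of Corollary 1.

| Schedule | $S$ bits | $S\approx d$ | $S\approx d^2$ |
|---|---|---|---|
| Features arrive | $d/\varepsilon$ | $d/\varepsilon$ | $d/\varepsilon$ |
| Half vanish, one at a time | $d^2/(\sqrt S\varepsilon)$ | $d^{3/2}/\varepsilon$ | $d/\varepsilon$ |
| Features vanish in worst-case bursts | $d^3/(S\varepsilon)$ | $d^2/\varepsilon$ | $d/\varepsilon$ |

Our contributions, all in this model, are as follows.

1) We give a trace-based active learner (TAL) for schedules in which features may arrive, vanish, and return. Its label count is governed by an explicit cost of the schedule, in which arrivals do not appear (Theorem 1).
2) We prove a lower bound for each growing schedule and each shrinking schedule that keeps at least half of its features (Theorem 2). For small $\varepsilon$, it matches Theorem 1 up to logarithmic factors in labels and memory.
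3) We transfer both bounds to the mistake rate on streams with one independent uniform feature (Corollary 2), and we treat multiclass prediction (Theorem 3).

Section II reviews earlier work. Section III presents and analyzes TAL, and Section IV proves the lower bound. Section V covers multiple classes, and Section VI concludes.

## II. Related Work

### A. Online Learning With Changing Features

Zhang et al. [2] introduced trapezoidal streams. They and [1] compare the learner with one weight vector restricted to the current features, and we keep this comparator. Hou et al. [7], [8] reconstruct vanished features from current ones, an idea that our traces share. Comparators that depend on the set of observed features are studied in [9], and generalization after features are added is studied in [10]. These works do not relate labels to memory.

### B. Online Active Learning

Margin-based queries have been combined with first-order [3] and second-order [4] updates. We use the linear noise model of Cesa-Bianchi et al. [5]. The closest label bounds are theirs and those of Chen et al. [6] for regression under shifting domains. Both use quadratic memory.

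### C. Learning With Bounded Memory

Memory lower bounds are known for streaming linear prediction [11], high-accuracy regression [12], and convex feasibility [13], [14]. Hopkins et al. [15] study bounded-memory active learning with enriched queries. In all of these the feature space is fixed. Our lower bound gives the learner the current distribution for free, so its only difficulty is that vanished features cannot be examined again.

TAL borrows the binary counter of Bentley and Saxe [16] and the idea of tracking a few error directions from reduced-rank Kalman filtering [17]. Lemma 3 uses the score-projection method of Stam [18], as developed in [19].

## III. Active Learning for Streams With Changing Features

### A. Problem Setting and Background

A *schedule* is a sequence of stages $0,\dots,K$ whose lengths and feature sets $J_0,\dots,J_K$ are fixed in advance. Let $d=\max_k|J_k|\ge2$. *Change* $k$ leads from $J_{k-1}$ to $J_k\ne J_{k-1}$. It has $a_k=|J_k\setminus J_{k-1}|$ arrivals and $r_k=|J_{k-1}\setminus J_k|$ departures.

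Vectors $\mathbf z_t$ with entries in $[-1,1]$ are drawn i.i.d. from an arbitrary distribution $\mathcal D$. In stage $k$, the learner sees the restriction $\mathbf x_t$ of $\mathbf z_t$ to $J_k$. It outputs a score $p_t\in[-1,1]$ and may then query the label $y_t\in\{-1,+1\}$. Labels are conditionally independent, with mean

$$f_k(\mathbf z_t)=\sum_{j\in J_k}u_jz_{t,j},\qquad \|\mathbf u\|_\infty\le1,\quad |f_k|\le1. \tag{1}$$

Thus $f_k$ is the comparator $\Pi_{\mathbf x_t}\mathbf u\cdot\mathbf x_t$ of [1], and an absent feature does not affect the label.

We use the squared hinge loss, as in [1, Theorem 3]. The expected excess loss of $p_t$ over $f_k$ is $\mathbb E(p_t-f_k(\mathbf z_t))^2$. A learner is *$\varepsilon$-accurate* on a schedule if, for every $(\mathcal D,\mathbf u)$ satisfying (1), this excess averages at most $\varepsilon$ over the rounds of each stage. An *$S$-bit learner* carries at most $S$ bits between rounds and may be randomized.

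For an integer $m\ge1$, define the cost of the schedule by

$$\Gamma_m=d+\sum_{k=1}^K\gamma_m(r_k),\qquad \gamma_m(r)=\begin{cases}r\sqrt{d/m},& r\le m\\ d,& r>m.\end{cases} \tag{2}$$

Here $m$ is roughly the number of vectors that fit in memory. We write $\Lambda=\log(d(K+2)/\varepsilon)$. The letters $c$ and $C$ denote positive absolute constants.

### B. Trace-Based Active Learning Algorithm

We first describe TAL with exact operations in $L^2(\mathcal D)$. Lemma 2 implements them. Let $V(J)$ be the span of the features $z_j$, $j\in J$.

*Measurements.* From $n_k$ labeled rounds of stage $k$, define $g_k\in V(J_k)$ by $\langle g_k,\phi\rangle=n_k^{-1}\sum_ty_t\phi(\mathbf z_t)$ for all $\phi\in V(J_k)$. The errors $\xi_k=g_k-f_k$ are independent and centered, and for every $\phi$,

$$\mathbb E\langle\xi_k,\phi\rangle^2\le\|\phi\|^2/n_k. \tag{3}$$

*Traces.* Let $T_k$ be the orthogonal projection onto $V(J_{k-1}\cap J_k)$, and let $T_{s,k}=T_k\cdots T_{s+1}$. If feature $j$ departs at change $i\le k$, its *trace* in stage $k$ is $T_{i-1,k}z_j$. Let $N_{s,k}$ consist of the features of $J_k$ that were absent in some stage of $[s,k)$. Let $r(s,k)$ count the departures at changes in $(s,k]$. We have

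$$f_k-T_kf_{k-1}=\sum_{j\in J_k\setminus J_{k-1}}u_jz_j-\sum_{j\in J_{k-1}\setminus J_k}u_jT_kz_j. \tag{4}$$

The map $T_k$ fixes a surviving feature and turns a departing feature into its trace. Telescoping (4) shows that $f_k-T_{s,k}f_s$ is a combination of the features in $N_{s,k}$ and the traces from $(s,k]$. Its coefficients have size at most 2.

*Clock.* Round $m\le d$ up to a power of two. Let $W$ be the least power of two with $mW^2\ge d$, and write $2^q=mW$ and $2^L=mW^2<4d$. Put $\tau_0=0$ and

$$\tau_k-\tau_{k-1}=\begin{cases}a_k+Wr_k,&r_k\le m\\ 2^L,&r_k>m.\end{cases}$$

The *level* $\ell_k$ is the largest $\ell\le L$ such that $(\tau_{k-1},\tau_k]$ contains a multiple of $2^\ell$. Set $\ell_0=L$. A stage of level at least $q$ is a *checkpoint*.

If $\ell_k<L$, let $s(k)$ be the last earlier stage of higher level. Let $b(k)$ be the later of $s(k)$ and the last checkpoint before $k$. The interval $(\tau_{s(k)},\tau_k]$ contains no multiple of $2^{\ell_k+1}$, so

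$$\tau_k-\tau_{s(k)}<2^{\ell_k+1}. \tag{5}$$

**Algorithm 1** TAL

**Input:** $d,m,\varepsilon$. Set $\delta=\varepsilon/(32(L+1))$. At the start of stage $k$:

1. Query $n_k=\lceil2^{\ell_k}/\delta\rceil$ labels and form $g_k$.
2. If $\ell_k=L$, set $\hat f_k=g_k$.
3. Otherwise let $s=s(k)$ and $b=b(k)$. Let $\Pi_k$ project onto the space $F_k$ spanned by $V(N_{s,k})$ and the traces from $(b,k]$. Set
$$\hat f_k=T_{b,k}\hat f_b+\Pi_k(g_k-T_{b,k}\hat f_b).$$
4. If $k$ is a checkpoint, discard all traces.
5. For the rest of the stage, output $\hat f_k$ clipped to $[-1,1]$.

The clock advances by less than $2^q$ over a run of non-checkpoints, so at most $2m$ traces are needed at once. For each $\ell$, TAL also keeps the estimate from the last stage of level at least $\ell$, applying $T_k$ to it at every change.

### C. Analysis of the Label Bound

By (4), $f_k-T_{b,k}f_b\in F_k$. The errors $e_k=\hat f_k-f_k$ therefore satisfy

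$$e_k=\begin{cases}\xi_k,&\ell_k=L\\ (I-\Pi_k)T_{b,k}e_b+\Pi_k\xi_k,&\ell_k<L.\end{cases} \tag{6}$$

*Lemma 1:* Let the $F_k$ be any subspaces, independent of the $\xi$'s, such that $V(N_{s(k),k})\subseteq F_k$ and $\dim F_k\le\dim V(N_{s(k),k})+r(b(k),k)$. Then the solution of (6) satisfies $\mathbb E\|e_k\|^2\le\varepsilon/8$ for all $k$.

*Proof:* Condition on the subspaces. At every checkpoint $k$ and for every $\phi$,

$$\mathbb E\langle e_k,\phi\rangle^2\le\frac{\delta}{mW}\|\phi\|^2. \tag{7}$$

At level $L$, this follows from (3). Otherwise $b$ is the previous checkpoint. By induction and independence, the left side is at most $\frac{\delta}{mW}(\|(I-\Pi_k)\phi\|^2+\|\Pi_k\phi\|^2)$, which proves (7).

At level $L$, we have $\mathbb E\|e_k\|^2\le d/n_k\le\delta$. For $\ell_k<L$, we claim that

$$\mathbb E\|e_k\|^2\le\mathbb E\|e_s\|^2+4\delta. \tag{8}$$

By (5), $\dim F_k<2^{\ell_k+1}$, so $\mathbb E\|\Pi_k\xi_k\|^2\le2\delta$. If $k$ is not a checkpoint, then $b=s$ and (8) follows.

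If $k$ is a checkpoint, so is $s$. Let $E=F_k+\sum_iT_{i,k}F_i$, where $i$ ranges over the checkpoints in $(s,k)$. Each such $i$ satisfies $e_i-T_{b(i),i}e_{b(i)}\in F_i$. Hence $T_{b,k}e_b-T_{s,k}e_s\in E$, and the component of $T_{b,k}e_b$ orthogonal to $E$ has norm at most $\|e_s\|$.

Also $s(i)\ge s$, so $T_{i,k}$ sends each feature of $N_{s(i),i}$ to a feature of $N_{s,k}$ or to a trace from $(s,k]$. The remaining dimensions of the $F_i$ add up to at most $r(s,k)$. By (5),

$$\dim E-\dim F_k\le2r(s,k)\le2^{L+1}/W=2mW.$$

By (7), the component of $T_{b,k}e_b$ in $E\ominus F_k$ has expected squared norm at most $2\delta$. This proves (8).

Levels increase along $k,s(k),s(s(k)),\dots$, so $\mathbb E\|e_k\|^2\le4\delta(L+1)=\varepsilon/8$. ■

*Lemma 2:* TAL can be implemented in polynomial time with $O(d(m+\Lambda)\Lambda)$ bits, using $\mathrm{poly}(d,K,1/\varepsilon)$ rounds at the start of each stage. Outside an event of probability $\varepsilon/32$, its errors are within $\sqrt\varepsilon/4$ in norm of a solution of (6) to which Lemma 1 applies.

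*Proof:* Let $\zeta=e^{-C\Lambda}$. Each operation below receives its own fixed block of rounds.

*Conditioning.* Add an independent $\pm\zeta$ to every observed feature and work with the perturbed features. Their second-moment matrix satisfies $\zeta^2I\preceq\Sigma_{JJ}\preceq4dI$ for $J=J_k$. The perturbed linear form is within $\zeta\sqrt d$ of $f_k$. It is therefore within $\zeta\sqrt d$ of $\mathbb Eg_k$, which is the projection of $f_k$ onto the perturbed span. Inequality (3) holds for $g_k-\mathbb Eg_k$.

*Linear algebra.* Store functions as weight vectors. Estimate $\Sigma_{JJ}\mathbf v$ by averaging $\mathbf x(\mathbf x\cdot\mathbf v)$ over unlabeled rounds. Solve systems in principal submatrices of $\Sigma_{JJ}$ by gradient descent, which is efficient because the condition number is polynomial. These operations give inner products, the function $g_k$, and projections onto $V(J')$ for $J'\subseteq J$. Each reaches any inverse-polynomial accuracy and failure probability with polynomially many rounds and $O(d\Lambda)$ bits.

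*Surviving a change.* After finishing its work in a stage, the learner stores $\Sigma_{JJ}\mathbf v$ for each retained function $\mathbf v$. It also draws a sign matrix $G$ with $C(m+\Lambda)$ columns and stores $G$ and $\Sigma_{JJ}G$.

Suppose that the set $R$ then departs and $J'=J\setminus R$ survives. The weights of $T_k\mathbf v$ are $\Sigma_{J'J'}^{-1}(\Sigma_{JJ}\mathbf v)_{J'}$. Moreover,

$$\Sigma_{J'R}\,G_R=(\Sigma_{JJ}G)_{J'}-\Sigma_{J'J'}G_{J'},$$

and the right side can be computed after the change. If $|R|\le m$, the smallest singular value of $G_R$ is at least 1 except with inverse-polynomial probability [22, Theorem 4.6.1]. The learner thus recovers $\Sigma_{J'R}$ and the new traces $\Sigma_{J'J'}^{-1}\Sigma_{J'R}$. If $|R|>m$, the level is $L$ and nothing needs to be recovered.

*Nearly dependent traces.* Build $F_k$ from $V(N_{s,k})$ by Gram–Schmidt on the computed traces, discarding residuals of norm below $\zeta$. Work to accuracy $\zeta^2/d$, and define $F_k$ as the exact span of $V(N_{s,k})$ and the vectors retained. These vectors are orthonormal, and orthogonal to $V(N_{s,k})$, up to $O(\zeta/d)$. Projection onto $F_k$ is therefore well conditioned. The space $F_k$ does not depend on the labeled rounds, satisfies the hypotheses of Lemma 1, and lies within $O(K\zeta)$ of each true trace from $(b,k]$.

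Since the coefficients obtained from (4) are bounded, the computed errors satisfy (6) up to an additive term of norm $\mathrm{poly}(d,K)\zeta$ per stage. The maps in (6) are contractions, so these terms total at most $\sqrt\varepsilon/4$ for large $C$. The learner stores $O(m+\Lambda)$ vectors. ■

*Theorem 1:* Given $d$, $K$, $1\le m\le d$, and $\varepsilon\in(0,1)$, there are $T_0=\mathrm{poly}(d,K,1/\varepsilon)$ and a polynomial-time learner with $O(d(m+\Lambda)\Lambda)$ bits that has the following property. On every schedule whose stages have at least $T_0$ rounds, it is $\varepsilon$-accurate and makes

$$O\!\left(\frac{\Gamma_m\log^2d}{\varepsilon}\right)$$

queries. It needs no notice of the changes.

*Proof:* Run TAL and output 0 until $\hat f_k$ is ready. Choose $T_0$ so that this takes at most an $\varepsilon/4$ fraction of a stage. By Lemmas 1 and 2, the excess loss afterward is at most $2(\varepsilon/8)+2(\varepsilon/16)+4(\varepsilon/32)=\varepsilon/2$.

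At most $\tau_K/2^\ell$ changes have level $\ell$, so $\sum_kn_k\le2(2^L+(L+1)\tau_K)/\delta$. Finally, $\sum_ka_k\le d+\sum_kr_k\le\Gamma_m$ and $\tau_k-\tau_{k-1}\le a_k+4\gamma_m(r_k)$. Hence $\tau_K\le5\Gamma_m$. ■

## IV. Lower Bound for Memory-Bounded Learners

Call a schedule *growing* if $J_0\subset\dots\subset J_K$ and *shrinking* if $J_0\supset\dots\supset J_K$. Throughout this section, the schedule is growing or shrinking, $h=|J_K|\ge d/2$, and

$$d\ge C,\qquad \varepsilon\le\frac{c}{\log^2d},\qquad S\ge d\log\frac d\varepsilon,\qquad m=\left\lceil\frac{CS}d\right\rceil. \tag{9}$$

The learner may know the schedule. In each stage, it may also consult the exact distribution of the features present, at no cost in memory.

### A. An Entropy Inequality

For a random vector or matrix $X$, let $D(X\mid\mathcal G)$ be the expected Kullback–Leibler (KL) divergence of its conditional law given $\mathcal G$ from the standard Gaussian. It can only increase when $\mathcal G$ is enlarged. We use three standard facts.

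**(F1)** *De Bruijn's identity* [20]. Let $G$ be standard Gaussian and independent of $(X,\mathcal G)$. Put $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,G$ and $\chi_t=X_t-G/\sqrt{1-e^{-2t}}$. If $D(X\mid\mathcal G)$ is finite, then
$$D(X\mid\mathcal G)=\int_0^\infty\mathbb E\big\|\mathbb E[\chi_t\mid X_t,\mathcal G]\big\|^2dt.$$

**(F2)** A law whose density relative to the standard Gaussian is log-concave has covariance at most $I$ [21].

**(F3)** If $X\in\mathbb R^h$ and $\psi$ is $\mathcal G$-measurable, then
$$\Pr\big(\|X-\psi\|\le\sqrt h/10\big)\le\big(D(X\mid\mathcal G)+1\big)/h.$$
This is data processing, since every ball of that radius has Gaussian measure at most $e^{-h}$.

*Lemma 3:* Let $B\in\mathbb R^h$, $A\in\mathbb R^{h\times m}$, and $w\in\mathbb R^m$ satisfy
$$\mathbb E[w\mid A,B,\mathcal G]=0,\qquad \mathbb E[ww^\top\mid A,B,\mathcal G]\preceq I.$$
Assume $D(B,A\mid\mathcal G,w)<\infty$. Let $\alpha\in[0,\alpha_0]$ be $\mathcal G$-measurable, and put $Y=(B+\alpha Aw)/\sqrt{1+\alpha^2\|w\|^2}$. Then

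$$\sqrt{D(Y\mid\mathcal G,w)}\le\sqrt{D(B\mid A,\mathcal G)+\alpha_0^2D(A\mid B,\mathcal G)}+\sqrt{I(w;A,B\mid\mathcal G)}.$$

*Proof:* Apply (F1) to the matrix $X=(B,A)$. Let $\rho'=\mathbb E[\chi_t\mid X_t,\mathcal G,w]$ and $\rho=(\rho_B,\rho_A)=\mathbb E[\chi_t\mid X_t,\mathcal G]$. Write $\|\cdot\|_*^2=\int_0^\infty\mathbb E\|\cdot\|_F^2\,dt$. By orthogonality,
$$\|\rho'-\rho\|_*^2=D(X\mid\mathcal G,w)-D(X\mid\mathcal G)=I(w;X\mid\mathcal G).$$

We have $Y=X\mathbf e$, where the unit vector $\mathbf e$ is proportional to $(1,\alpha w)$. Given $(\mathcal G,w)$, the vector $G\mathbf e$ is standard Gaussian and independent of $Y$. By (F1) and Jensen's inequality,
$$\sqrt{D(Y\mid\mathcal G,w)}\le\|\rho'\mathbf e\|_*\le\|\rho_B+\alpha\rho_Aw\|_*+\|\rho'-\rho\|_*.$$
The hypotheses on $w$ remove the cross term and give
$$\|\rho_B+\alpha\rho_Aw\|_*^2\le\|\rho_B\|_*^2+\alpha_0^2\|\rho_A\|_*^2.$$

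Conditioning further on $A$ and on its block of $G$ can only increase $\|\rho_B\|_*$. Hence $\|\rho_B\|_*^2\le D(B\mid A,\mathcal G)$ by (F1). In the same way, $\|\rho_A\|_*^2\le D(A\mid B,\mathcal G)$. ■

### B. Construction of the Streams

Consider a shrinking schedule. An *epoch* consists of stages $k_0<\dots<k_W$ and $W$ groups of $m$ features, where group $i$ departs at changes in $(k_{i-1},k_i]$. We use two kinds:

- A *sudden* epoch has $W=1$ and $k_1=k_0+1$.
- A *gradual* epoch has $W=\lceil\sqrt{h/m}\,\rceil$.

Fix a sequence of epochs of one kind, each starting no earlier than the last stage of its predecessor. Use at most $c/(\varepsilon\log d)$ epochs. Since at most $d/2$ features depart, $mW\le h$.

An instance is a uniformly random *cell* in $[h]$, and the $h$ surviving features are the cell indicators. For each feature $j$ in a group, draw independent standard Gaussians $\mathbf a_j\in\mathbb R^h$ and $\omega_j\in\mathbb R$. Put $\eta=1/100$, $\sigma^2=10\varepsilon/\eta^2$, and $H=C\sqrt{\log d}$. Feature $j$ takes the values $\mathbf a_j/H$ on the cells and has weight $-H\sigma\omega_j/\sqrt{mW}$. All other departing features are zero. Define

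$$\theta_k=\frac{\sigma}{\sqrt{mW}}\sum_{j\notin J_k}\omega_j\mathbf a_j\in\mathbb R^h,$$

where the sum is over grouped features. Give the indicators the weights $\theta_K$. Then $\theta_k$ lists the values of $f_k$ on the cells. In particular, $\omega_j$ has no effect on the labels until feature $j$ departs.

Call a draw *valid* if all features and weights lie in $[-1,1]$ and $\max_k\|\theta_k\|_\infty\le1/4$. Given the $\omega_j$, the entries of $\theta_k$ are Gaussian. By (9), the limit on the number of epochs, and a union bound, a draw is valid with probability at least $0.95$.

To define labels for every draw, set $\Pr(y\mid\text{cell }i)=\Psi(y\theta_k(i))$. Here $\Psi$ is the distribution function of the density $\frac12e^{-2(|t|-1/2)_+}$. This agrees with (1) on valid draws. The function $\log\Psi$ is concave and 2-Lipschitz, so Hoeffding's lemma gives

$$\mathrm{KL}\big(\mathrm{Ber}(\Psi(t))\,\|\,\mathrm{Ber}(\Psi(t'))\big)\le2(t-t')^2. \tag{10}$$

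Let $\psi_k(i)$ be the learner's mean score on cell $i$ given its current state, averaged over the rounds of stage $k$. For an $\varepsilon$-accurate learner and any valid draw, Jensen's and Markov's inequalities give

$$\Pr\big(\|\psi_k-\theta_k\|^2\le10\varepsilon h\big)\ge0.9. \tag{11}$$

### C. Analysis of the Lower Bound

*Lemma 4:* Let $N=ch/(\varepsilon\log d)$. For each epoch and each $S$-bit learner, the following event has probability at most $1/2$: the learner makes at most $N$ queries in stages $k_0,\dots,k_W$, and $\|\psi_{k_W}-\theta_{k_W}\|^2\le10\varepsilon h$.

*Proof:* Fix the Gaussians of all other epochs, which fixes $\theta_{k_0}$. Halt the learner if it tries to exceed $N$ queries. With the counter, it uses at most $2S$ bits.

Collect the Gaussians of group $i$ in $A_i\in\mathbb R^{h\times m}$ and $\boldsymbol\omega_i\in\mathbb R^m$. Let $A$ and $\boldsymbol\omega$ be the concatenations over the groups. For $i\le W$, *period* $i$ consists of stages $k_{i-1},\dots,k_i-1$. Period $W+1$ is stage $k_W$. Let $M_i$ be the state after period $i$, and let $M_0$ be the state before period 1. In period $i$, the learner can inspect $A_{\ge i}$ but not $A_{<i}$.

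*Step 1: Information in the labels.* Let $\lambda_i$ be twice the expected sum of $(\theta_k-\theta_{k_0})^2$ over the queries of period $i$, each term evaluated at the queried cell and stage. For $i\le W$, define $\kappa_i$ in the same way with $\theta_k-\theta_{k_{i-1}}$.

There are at most $d^2$ pairs of a cell and a stage. Given $\boldsymbol\omega$, the two differences are Gaussian, with variances at most $\sigma^2\|\boldsymbol\omega\|^2/(mW)$ and $\sigma^2\|\boldsymbol\omega_i\|^2/(mW)$. Since $m\ge\log d$, we have $\mathbb E\max_i\|\boldsymbol\omega_i\|^2\le Cm$. Bounding every term by the maximum gives

$$\sum_i\lambda_i\le\beta,\qquad \sum_i\kappa_i\le\frac\beta W,\qquad \beta=CN\sigma^2\log d. \tag{12}$$

The constant in $N$ makes $\beta/h$ as small as we wish.

*Step 2: The unlearned part of the weights.* Let $Z\in\mathbb R^h$ be an independent standard Gaussian. Let $\mathcal H_i$ be generated by $A$, $Z$, $\boldsymbol\omega_{<i}$, and the whole history through period $i$. Put
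$$\bar{\boldsymbol\omega}_i=\mathbb E[\boldsymbol\omega_i\mid\mathcal H_i],\qquad w_i=\boldsymbol\omega_i-\bar{\boldsymbol\omega}_i.$$
The likelihood of $\boldsymbol\omega_i$ is a product of values of $\Psi$ at affine functions of $\boldsymbol\omega_i$. It is log-concave, so (F2) gives $\mathbb E[w_iw_i^\top\mid\mathcal H_i]\preceq I$.

Compare period $i$ with the run in which $\boldsymbol\omega_i=0$. The chain rule and (10) give $D(\boldsymbol\omega_i\mid\mathcal H_i)\le\kappa_i$. Separating the mean, we obtain

$$D(w_i\mid\mathcal H_i)+\tfrac12\mathbb E\|\bar{\boldsymbol\omega}_i\|^2\le\kappa_i. \tag{13}$$

*Step 3: The potential.* Define
$$v_i=\eta^2+\sum_{j\le i}\frac{\|w_j\|^2}{mW},\qquad B_i=\frac1{\sqrt{v_i}}\Big(\eta Z+\sum_{j\le i}\frac{A_jw_j}{\sqrt{mW}}\Big),$$
and let $\Phi_i=D(B_i\mid M_i,A_{>i},w_{\le i})$. Then $\Phi_0=0$.

Apply Lemma 3 to $(B_{i-1},A_i,w_i)$ with $\mathcal G=(M_i,A_{>i},w_{<i})$ and $\alpha^2=1/(mWv_{i-1})$. Its output $Y$ is $B_i$. The moment hypotheses hold because $B_{i-1}$, $A_i$, and $\mathcal G$ are $\mathcal H_i$-measurable. We now bound its three terms. These bounds also give the required finiteness.

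First, consider the run of period $i$ in which the labels follow $\theta_{k_0}$. Its law depends only on $M_{i-1}$ and $A_{\ge i}$. By (10), the true history of the period has expected divergence at most $\lambda_i$ from this run. Given $(M_{i-1},A_{\ge i},w_{<i})$, that history therefore carries at most $\lambda_i$ nats about $B_{i-1}$. It also determines $M_i$, so

$$D(B_{i-1}\mid A_i,\mathcal G)\le\Phi_{i-1}+\lambda_i. \tag{14}$$

Second, $B_{i-1}$ is a function of $(Z,A_{<i},w_{<i})$. The memory bound and (13) give
$$D(A_i\mid B_{i-1},\mathcal G)\le I(A_i;M_i,w_{<i}\mid Z,A_{\ne i})\le2S+\sum_{j<i}D(w_j\mid\mathcal H_j)\le2S+\beta.$$

Third, $I(w_i;A_i,B_{i-1}\mid\mathcal G)\le\kappa_i$ by (13). Lemma 3 now yields
$$\sqrt{\Phi_i}\le\sqrt{\Phi_{i-1}+\lambda_i+\frac{2S+\beta}{\eta^2mW}}+\sqrt{\kappa_i}.$$

Let $\mathcal F$ be generated by $M_W$, $w_{\le W}$, and the history of period $W+1$. As in (14), $D(B_W\mid\mathcal F)\le\Phi_W+\lambda_{W+1}$. Iterate the recursion using $\sqrt{(x+y)^2+z}\le\sqrt{x^2+z}+y$ for $x,y,z\ge0$. By (12), $\sum_i\sqrt{\kappa_i}\le\sqrt\beta$. Hence

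$$\sqrt{D(B_W\mid\mathcal F)}\le\sqrt{\beta+\frac{2S+\beta}{\eta^2m}}+\sqrt\beta\le\sqrt{h/10}, \tag{15}$$

where the last step uses $m\ge CS/d$ and the smallness of $\beta/h$.

*Step 4: An accurate learner locates $B_W$.* With probability at least $0.9$,
$$\|A\|_{\mathrm{op}}\le3\sqrt h,\qquad\|Z\|\le2\sqrt h,\qquad\|\boldsymbol\omega\|\ge0.9\sqrt{mW}.$$
In a sudden epoch, $\kappa_1=0$ and so $\bar{\boldsymbol\omega}=0$. In a gradual epoch, $\mathbb E\|\bar{\boldsymbol\omega}\|^2\le2\beta/W\le(2\beta/h)mW$, because $mW^2\ge h$. In both cases, $\|\bar{\boldsymbol\omega}\|\le\eta\sqrt{mW}$ with probability at least $0.9$.

On these events, $v_W\ge1/2$. If in addition $\|\psi_{k_W}-\theta_{k_W}\|^2\le10\varepsilon h=\eta^2\sigma^2h$, then
$$\left\|B_W-\frac{\psi_{k_W}-\theta_{k_0}}{\sigma\sqrt{v_W}}\right\|\le\sqrt2\,(2\eta+3\eta+\eta)\sqrt h<\frac{\sqrt h}{10}.$$
The subtracted vector is $\mathcal F$-measurable. By (F3) and (15), this last event has probability at most $0.2$. The event in the lemma therefore has probability at most $0.1+0.1+0.2<1/2$. ■

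*Theorem 2:* Assume (9). Take any growing schedule, or any shrinking schedule with $|J_K|\ge d/2$, with arbitrary stage lengths. For every $\varepsilon$-accurate $S$-bit learner, there is a pair $(\mathcal D,\mathbf u)$ on which the expected number of queries is at least

$$\frac{c}{\varepsilon\log d}\,\min\left\{\Gamma_m,\ \frac d{\varepsilon\log d}\right\}.$$

*Proof:* We first show that $\Omega(N)$ queries are always needed. Let the features of $J_K$ be cell indicators with weights $\sigma Z$, where $Z$ is standard Gaussian, and let all other features be zero. Halt the learner after $N$ queries. By (10),
$$D(Z\mid\text{history})\le CN\sigma^2\log d\le h/10.$$
By (F3), the halted learner meets the accuracy in (11) at stage $K$ with probability at most $0.2$. Thus, with constant probability, the draw is valid and the original learner exceeds $N$ queries. This settles growing schedules, for which $\Gamma_m=d$.

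On a shrinking schedule, each change with $r_k>m$ supplies a sudden epoch. Let $n_{\rm s}$ be their number, and let $r^*=\sum_{k:\,r_k\le m}r_k$. Collect the remaining changes in order, closing a group as soon as it has at least $m$ departures. Each group uses fewer than $2m$ departures, so we obtain $n_{\rm g}\ge\lfloor r^*/(2mW)\rfloor$ gradual epochs.

If $m\le d$, then $mW\le2\sqrt{dm}$. If $m>d$, then $r^*\sqrt{d/m}\le d$. In either case,
$$\Gamma_m\le d\,(5+4n_{\rm g}+n_{\rm s}).$$

Use the more numerous kind of epoch, keeping at most $c/(\varepsilon\log d)$ of them. Fix one epoch. By (11) and Lemma 4, with probability at least $0.95-0.1-0.5$, the draw is valid and the epoch contains more than $N$ queries. A stage belongs to at most two epochs. Summing over the epochs and choosing the worst valid draw completes the proof. ■

*Corollary 1:* Let $d\ge C$, $Cd\log^2(d/\varepsilon)\le S\le d^2$, and $\varepsilon\le\min\{S/d^2,c/\log^2d\}$. Suppose that all stages have at least $T_0$ rounds. Up to factors polylogarithmic in $d/\varepsilon$, the minimax number of queries for $\varepsilon$-accurate $S$-bit learners is

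1) $d/\varepsilon$ on every growing schedule;
2) $d^2/(\sqrt S\varepsilon)$ when $\lfloor d/2\rfloor$ features depart one at a time;
3) $d^3/(S\varepsilon)$ on the worst shrinking schedule.

*Proof:* Here $K\le d$. Apply Theorem 1 with $m=\lfloor cS/(d\Lambda)\rfloor$ and Theorem 2 with $m=\lceil CS/d\rceil$, noting that $d/\varepsilon\ge d^3/S$. The first two cases follow from (2). For the third, $\Gamma_m\le d+d^2/m$ on every shrinking schedule when $m\le d$. Bursts of size $m+1$ give $\Gamma_m\ge cd^2/m$. ■

Accuracy $\varepsilon$ always gives excess mistake rate at most $\sqrt\varepsilon$. On some streams the two criteria have the same order. Call a stream *dithered* if one feature $z_0$ is always present, is uniform on $[-1,1]$, is independent of the other features, and has weight $1/4$.

*Corollary 2:* On dithered streams, Theorems 1 and 2 and Corollary 1 also hold, with different constants, when $\varepsilon$ bounds the excess mistake rate over $\mathrm{sign}(f_k)$ in each stage.

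*Proof:* Given the other features, $f_k$ has density at most 2. The unclipped error of TAL has the form $e=e'+\mu z_0$, with $e'$ independent of $z_0$, so $\|e\|^2=\|e'\|^2+\mu^2/3$. A wrong sign requires $|f_k|\le|e'|+|\mu|$ and costs $|f_k|$. The excess mistake rate is thus at most $2\mathbb E(|e'|+|\mu|)^2\le12\|e\|^2$.

For the lower bound, reserve one surviving feature for $z_0$ and add $z_0/4$ to $\theta_k(i)$ in the label model. This changes neither (10) nor log-concavity. Define $\psi_k(i)$ so that the average probability of predicting $+1$ on cell $i$ is $1/2+2\psi_k(i)$.

On a valid draw, the learner disagrees with $\mathrm{sign}(f_k)$ on that cell with probability $p\ge2|\psi_k(i)-\theta_k(i)|$. By the density bound, this costs at least $p^2/8\ge(\psi_k(i)-\theta_k(i))^2/2$. Hence (11) holds with $2\varepsilon$ in place of $\varepsilon$, and the rest of the proof is unchanged. ■

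## V. Extension to Multiclass Classification

### A. Problem Formulation

Let there be $\nu\ge2$ classes, with
$$\Pr(y=i\mid\mathbf z)=f_k^i(\mathbf z)=\sum_{j\in J_k}U_j^iz_j,\qquad|U_j^i|\le1.$$
The learner outputs a probability vector $\mathbf p$. Its excess Brier loss is $\mathbb E\sum_i(p^i-f_k^i)^2$. Let $\Lambda_\nu=\Lambda+\log\nu$.

### B. Multiclass Algorithm and Analysis

Multiclass TAL applies Algorithm 1 to each indicator $\mathbb I(y=i)$. The classes share the queries, the traces, and the subspaces $F_k$. The output is projected onto the simplex.

*Theorem 3:* If all stages have at least $\mathrm{poly}(d,K,\nu,1/\varepsilon)$ rounds, multiclass TAL has excess Brier loss $O(\varepsilon)$ in each stage. It uses $O(d(m+\nu\Lambda_\nu)\Lambda_\nu)$ bits and $O(\Gamma_m\log^2d/\varepsilon)$ queries. On shrinking schedules, Theorem 2 also holds for this loss.

*Proof:* The class indicators sum to one, so $\sum_i\mathbb E\langle\xi_k^i,\phi\rangle^2\le\|\phi\|^2/n_k$. Every class follows (6) with the same maps. Lemma 1 therefore holds with all squared quantities summed over the classes. Lemma 2 applies with $\Lambda_\nu$ in place of $\Lambda$ and with $\nu$ copies of each stored estimate. Projection onto the simplex does not increase the error.

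In the shrinking construction, the cell indicators are always present and sum to one. The probabilities $(1\pm f_k)/2$ thus define a linear model supported on two classes. The score $2p^1-1$ has squared error at most four times the excess Brier loss, so Theorem 2 applies. ■

## VI. Conclusion and Future Work

With i.i.d. instances, linear label noise, and plentiful unlabeled data, trapezoidal streams admit the second-order label rate in nearly linear memory. At high accuracy, shrinking streams do not. Losing half of the features gradually multiplies the label count by about $\sqrt{d^2/S}$, and losing them in bursts can multiply it by about $d^2/S$. TAL attains these rates by choosing only when to query. Instance-dependent queries cannot improve them in the worst case.

Three questions remain open. First, TAL needs polynomially long stages, and short stages may cost more labels. Second, our bounds are not known to match when $\varepsilon\Gamma_m\gg d$, or on individual schedules that mix arrivals with departures. Third, the lower bound does not cover the different model in which a vanished feature continues to influence the label.
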